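# Jointly Valid Instrument Pairs: Optimal Bias Reduction in Validity Set IV Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairs of instrument values that pass a validity test one at a time need not be valid together. We use this fact to improve the Validity Set Instrumental Variable (VSIV) estimator of Sun and Wüthrich (2022). For real-valued outcomes and ordered treatments, we estimate by linear programming the family of all sets of pairs that can be simultaneously valid. Selecting the largest such set gives the oracle normal limit of VSIV under a strictly weaker condition. Averaging over the maximal sets improves the bias reduction of VSIV with no additional assumption. The averaging estimator is asymptotically normal, has strictly smaller asymptotic bias than VSIV in every model compatible with the data whenever any estimator does, and cannot itself be improved. With a binary treatment and $K$ instrument values, the bias can fall by the factor $\sqrt{K-1}$, and this factor is sharp.

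## 1 Introduction

Interpreting instrumental variable (IV) estimates as local average treatment effects (LATEs) requires exclusion, random assignment, and monotonicity (Imbens and Angrist, 1994; Angrist and Imbens, 1995). These conditions restrict the distribution of the data (Balke and Pearl, 1997; Kitagawa, 2015; Mourifié and Wan, 2017; Kédagni and Mourifié, 2020; Sun, 2023). With a multivalued instrument, they may hold for some pairs of values and fail for others.

Sun and Wüthrich (2022), henceforth SW, turn the testable restrictions into an estimator. Their VSIV estimator screens each pair and reports a Wald ratio for each pair that survives. Their main result has two parts. If every invalid pair fails its own screen, VSIV has the same normal limit as an oracle that knows the valid pairs (their Theorem 3.1). In general, its asymptotic bias is no larger than that of the unscreened estimator (their Theorem 3.2).

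This paper strengthens both parts. The screen of SW is sharp for a single pair when the treatment is binary, but it leaves information unused. Two valid pairs with a common value share their potential outcomes, so the data can refute a set of pairs without refuting any of its members. We call a set *feasible* if the data do not refute it, and we build two estimators from the feasible sets.

The first estimator selects the largest feasible set. It attains the oracle limit under a condition that is strictly weaker than that of SW, and no estimator is consistent on a strictly larger class of models (Theorem 3.1). For example, suppose one instrument value is contaminated. VSIV eliminates it only if it fails the screen against every other value. Our estimator also eliminates it if it violates Pearl's (1995) inequality against just two of them.

The second estimator averages over the maximal feasible sets and uses only the assumptions of SW's Theorem 3.2. We determine the largest reduction $\Delta^2$ in the squared asymptotic bias of VSIV that any estimator can guarantee. Our estimator achieves at least $(1-\varepsilon)\Delta^2$ for any chosen $\varepsilon>0$. It is always asymptotically normal, and no estimator dominates it (Theorem 3.2). A version of the comparison with VSIV holds in finite samples, including under local violations (Proposition 3.2).

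Finally, we quantify the gain for binary treatments. The bias can fall by the factor $\sqrt{K-1}$ in every model compatible with the data, and no estimator can ever guarantee a larger factor (Theorem 3.3). With a binary outcome, the improvement is strict for all but an exponentially small fraction of distributions as $K$ grows (Corollary 3.1). Proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean norm. For a vector $w$ and a set $S$ of coordinates, $w_S$ is the vector that equals $w$ on $S$ and zero elsewhere.

## 2 Identification with Jointly Valid Pairs

### 2.1 Pairwise Validity and VSIV Estimation

We observe an outcome $Y\in\mathbb R$, a treatment $D\in\mathcal D=\{d_1<\dots<d_J\}$, and an instrument $Z\in\mathcal Z$, where $|\mathcal Z|=K\ge2$ and $\pi_z=\mathbb P(Z=z)>0$. A *model* $Q$ is a joint law of the potential outcomes $Y_{dz}$, the potential treatments $D_z$, and $Z$. It generates $D=D_Z$ and $Y=Y_{DZ}$. Let $P$ be the law of $(Y,D,Z)$, let $P_z$ be the law of $(Y,D)$ given $Z=z$, and let $\mathcal Q(P)$ be the set of models that generate $P$.

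**Definition 2.1 (SW).** An ordered pair $(z,z')$ of distinct values is *valid* under $Q$ if:

1. $Y_{dz}=Y_{dz'}$ a.s. for all $d$;
2. $Z$ is independent of $((Y_{dz},Y_{dz'})_{d\in\mathcal D},D_z,D_{z'})$;
3. $D_z\le D_{z'}$ a.s.

Let $\mathscr Z$ be the set of all such ordered pairs, valid or not. Fix a presumed set $\mathscr E\subseteq\mathscr Z$, equal to $\mathscr Z$ absent prior information. All vectors are indexed by $\mathscr E$. SW also include the other coordinates and estimate them by zero, which adds the same constant to every squared bias below.

Let $V(Q)$ be the set of valid pairs in $\mathscr E$. The Wald ratio of $e=(z,z')$ is
$$W_e=\frac{E[Y\mid Z=z']-E[Y\mid Z=z]}{E[D\mid Z=z']-E[D\mid Z=z]}.$$
We call its denominator the *first stage* and write $\widehat W_e$ for the sample analog. Undefined ratios are set to zero. For a valid pair, $W_e$ is the LATE, or the average causal response if $J>2$. The target parameter of SW and their definition of asymptotic bias are
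$$\beta(Q)=W_{V(Q)},\qquad \operatorname{Bias}(\check\beta,Q)=\operatorname*{plim}_{n\to\infty}\|\check\beta-\beta(Q)\|.$$

SW define a set $\mathscr Z_0$ of pairs that pass necessary conditions for validity. For $\mathcal D=\{0,1\}$, it consists of the pairs $(z,z')$ such that, for all Borel sets $B$,
$$P_z(B\times\{1\})\le P_{z'}(B\times\{1\}),\qquad P_z(B\times\{0\})\ge P_{z'}(B\times\{0\}).\tag{2.1}$$
Put $A=\mathscr Z_0\cap\mathscr E$. For $J>2$ we use only the fact that $V(Q)\subseteq A$ for every $Q\in\mathcal Q(P)$. Given an estimator $\widehat A$ of $A$, the VSIV estimator and the oracle estimator are
$$\widehat\beta=\widehat W_{\widehat A},\qquad \widehat\beta^{\rm or}=\widehat W_{V(Q)}.$$

### 2.2 Strengthening Pairwise Restrictions to Joint Restrictions

**Definition 2.2.** A set $S\subseteq\mathscr Z$ is *feasible* if all its pairs are valid under a single model in $\mathcal Q(P)$. We write $\mathfrak F(P)$ for the family of feasible subsets of $\mathscr E$, and $\mathfrak M(P)$ for its inclusion-maximal members.

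View $S$ as an undirected graph on $\mathcal Z$, and write $z\sim_S z'$ if $z$ and $z'$ lie in the same component. Let $\mathcal R_S$ consist of the collections $(R_z)_{z\in\mathcal Z}$ of laws on $\mathbb R\times\mathcal D$ that admit a coupling $(Y(z),D(z))_{z\in\mathcal Z}$ satisfying, almost surely,
$$D(z)\le D(z')\quad\text{for all }(z,z')\in S,\tag{2.2}$$
$$Y(z)=Y(z')\quad\text{whenever } z\sim_S z'\text{ and }D(z)=D(z').\tag{2.3}$$

**Lemma 2.1.** *A set $S$ is feasible if and only if $(P_z)\in\mathcal R_S$. Every $S\in\mathfrak M(P)$ equals $V(Q_S)$ for some $Q_S\in\mathcal Q(P)$ in which $Z$ is independent of all potential variables.*

We use two consequences. First, the union of feasible sets that involve disjoint sets of instrument values is feasible, because their couplings can be taken independent. Second, say that $z$ and $z'$ *conflict* if they violate Pearl's inequality, that is, if
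$$P_z(B\times\{d\})+P_{z'}(B^c\times\{d\})>1\quad\text{for some }d\text{ and some Borel set }B.$$
The two events then intersect with positive probability in every coupling. By (2.3), conflicting values never lie in the same component of a feasible set.

For values that are totally ordered by (2.1), there are no further restrictions. This is a direct extension of the construction in Kitagawa (2015, Proposition 1.1).

**Lemma 2.2.** *Let $D$ be binary. Suppose every two values in $C\subseteq\mathcal Z$ satisfy (2.1) in at least one order. Then the set of all pairs of $\mathscr Z_0$ inside $C$ is feasible.*

Outside this case, the joint restrictions can be arbitrary.

**Proposition 2.1.** *Let $D$ be binary, $\mathcal Z=\{z_0,\dots,z_L\}$, and $\mathscr E=\mathscr Z$. Let $\mathfrak A$ be any family of subsets of $\{1,\dots,L\}$ that contains the singletons and is closed under taking subsets. There is a finitely supported $P$ such that:*

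*(i) $\mathscr Z_0=\{(z_0,z_\ell):1\le \ell\le L\}$, and each of these pairs has a positive first stage and Wald ratio $1$;*

*(ii) $\{(z_0,z_\ell):\ell\in I\}$ is feasible if and only if $I\in\mathfrak A$.*

In particular, checking a bounded number of pairs at a time does not determine feasibility.

### 2.3 Relationship to Other Testable Implications and Relaxations

SW note in their Appendix B that exclusion propagates across valid pairs, but their estimator does not use this. Lemma 2.1 reduces joint validity to a support restriction. Kaido and Ponomarev (2025) study the testable implications of a given support restriction in general, and Kwon and Roth (2024) give sharp implications for one pair with a multivalued treatment. Our question is how to estimate $\beta(Q)$ when the restriction itself is unknown.

The members of $\mathfrak M(P)$ are minimum data-consistent relaxations in the sense of Kédagni, Li, and Mourifié (2020); see also Masten and Poirier (2021). Hounyo (2026) develops confidence sets and recovery results for minimum-cost relaxations. We retain the target and the bias criterion of SW. Our bias results do not assume that the true valid set is maximal.

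Choosing the largest unrefuted set of restrictions goes back at least to Andrews (1999) and is related to the plurality rule of Guo et al. (2018). Deaner (2026) shows that voting on equal IV estimands can fail under heterogeneous effects. Apfel et al. (2022) allow heterogeneity by grouping values with equal treatment probabilities. Our selection rule needs neither equal effects nor equal treatment probabilities.

## 3 Joint Validity Set IV Estimation

### 3.1 Overview

We work under the assumptions of SW.

**Assumption 3.1.** The sample $\{(Y_i,D_i,Z_i)\}_{i=1}^n$ is i.i.d. from $P$, and $E[Y^2]<\infty$.

**Assumption 3.2.** Every pair in $A$ has a nonzero first stage, and $\mathbb P(\widehat A=A)\to1$.

Fix a positive sequence with $\tau_n\to\infty$ and $\tau_n/\sqrt n\to0$, and put $\alpha_n=2KJe^{-2\tau_n^2}$. Section 4 constructs a family $\widehat{\mathfrak F}$ that contains $\varnothing$, is closed under taking subsets, and satisfies
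$$\mathbb P\big(\mathfrak F(P)\subseteq\widehat{\mathfrak F}\big)\ge1-\alpha_n,\qquad \mathbb P\big(\widehat{\mathfrak F}=\mathfrak F(P)\big)\to1\tag{3.1}$$
for every $P$.

If all pairs in $S$ have nonzero first stages, the central limit theorem and the delta method give
$$\sqrt n(\widehat W_S-W_S)\overset d\to N(0,\Sigma_S).\tag{3.2}$$
Here $\Sigma_S$ is the covariance matrix of $\psi_S$, where, for $e=(z,z')\in S$,
$$\psi_e=\left(\frac{1\{Z=z'\}}{\pi_{z'}}-\frac{1\{Z=z\}}{\pi_z}\right)\frac{Y-W_eD-E[Y-W_eD\mid Z]}{E[D\mid Z=z']-E[D\mid Z=z]}.$$

### 3.2 Oracle Estimation under a Weaker Condition

List the subsets of $\mathscr E$ by decreasing cardinality, breaking ties by any fixed rule. Let $S^*(P)$ be the first member of $\mathfrak F(P)$ in this list, and let $\widehat S$ be the first member of $\widehat{\mathfrak F}$. The *selection estimator* is
$$\widehat\beta^{\rm sel}=\widehat W_{\widehat S}.$$
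The screen of SW meets the hypothesis of their Theorem 3.1 exactly when the pairs that pass it are the valid ones. In our notation, this condition is $V(Q)=A$.

**Theorem 3.1.** *Suppose Assumption 3.1 holds, and let $Q\in\mathcal Q(P)$.*

*(i) If $V(Q)=S^*(P)$ and all pairs in $V(Q)$ have nonzero first stages, then $\mathbb P(\widehat\beta^{\rm sel}=\widehat\beta^{\rm or})\to1$ and*
$$\sqrt n\big(\widehat\beta^{\rm sel}-\beta(Q)\big)\overset d\to N(0,\Sigma_{V(Q)}).$$

*(ii) $V(Q)=A$ implies $V(Q)=S^*(P)$. With $K=4$ and binary $Y$ and $D$, there is an open set of distributions each of which is generated by a model with $V(Q)=S^*(P)$ in which VSIV is inconsistent.*

*(iii) Under Assumption 3.2, some model in $\mathcal Q(P)$ satisfies the conditions in (i). Among the models satisfying Assumptions 3.1 and 3.2, no estimator is consistent on a class that strictly contains the class on which $\widehat\beta^{\rm sel}$ is consistent.*

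The condition $V(Q)=S^*(P)$ remains an identifying assumption. Unlike $V(Q)=A$, it is never contradicted by $P$. The next result gives a primitive condition for it.

**Proposition 3.1.** *Suppose every pair in $A$ has a nonzero first stage. Partition $\mathcal Z$ into $\mathcal G$ and $\mathcal N$, with $|\mathcal N|=s$. Suppose that every two values in $\mathcal G$ form a pair of $V(Q)$ in some order, and that each value in $\mathcal N$ conflicts with more than $s$ values in $\mathcal G$.*

*Then $S^*(P)$ contains all pairs of $V(Q)$ inside $\mathcal G$ and no pair joining $\mathcal G$ to $\mathcal N$. If all pairs of $A$ inside $\mathcal N$ are valid, which is automatic for $s=1$, then $S^*(P)=V(Q)$.*

The number of conflicts required does not grow with $|\mathcal G|$.

### 3.3 Optimal Asymptotic Bias Reduction

We now make no assumption about $V(Q)$. VSIV converges to $\beta^0=W_A$. Define
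$$\Delta(P)=\operatorname{dist}\big(\beta^0,\ \operatorname{conv}\{W_S:S\in\mathfrak M(P)\}\big).$$
By Lemma A.1(i) below, $\Delta(P)=0$ if and only if the pairs in $A$ with nonzero Wald ratios form a feasible set. Equivalently, VSIV is consistent under at least one model in $\mathcal Q(P)$.

A point outside the convex hull of a finite set can be moved closer to all points of the set at once. This observation goes back to Fejér (1922), and Chernozhukov, Fernández-Val, and Galichon (2009) use the related idea of improving an estimator by enforcing restrictions. Projection onto a convex hull need not be differentiable, however, so it need not preserve asymptotic normality. We use a smooth substitute.

Define the gain from replacing $w$ by $b$ when $S$ is the valid set:
$$\Gamma_S(b,w)=\|w-w_S\|^2-\|b-w_S\|^2.$$
Fix $\varepsilon\in(0,1)$. For a family $\mathfrak M$ of $m\ge1$ sets, put $\gamma=(1+\log m)/\varepsilon$. If $w\ne w_S$ for all $S\in\mathfrak M$, let
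$$\Psi_{\mathfrak M}(w)=\arg\min_b\Big\{\sum_{S\in\mathfrak M}\Gamma_S(b,w)^{-\gamma}\ :\ \Gamma_S(b,w)>0\text{ for all }S\in\mathfrak M\Big\}.\tag{3.3}$$
This is a strictly convex program, and its solution is a weighted average of the vectors $w_S$ (Lemma A.1).

Let $\widehat{\mathfrak M}$ be the maximal members of $\{S\in\widehat{\mathfrak F}:S\subseteq\widehat A\}$. The *averaging estimator* is
$$\widehat\beta^{\rm av}=\begin{cases}\Psi_{\widehat{\mathfrak M}}(\widehat\beta)&\text{if }\min_{S\in\widehat{\mathfrak M}}\|\widehat\beta-\widehat\beta_S\|>\tau_n/\sqrt n,\\ \widehat\beta&\text{otherwise.}\end{cases}$$
Below, a *competitor* is any estimator whose asymptotic bias exists under each $Q\in\mathcal Q(P)$.

**Theorem 3.2.** *Suppose Assumptions 3.1 and 3.2 hold.*

*(i) There are a vector $\beta^*$ and a matrix $\Omega$ such that $\sqrt n(\widehat\beta^{\rm av}-\beta^*)\overset d\to N(0,\Omega)$. If $\Delta(P)=0$, and in particular if $V(Q)=A$, then $\mathbb P(\widehat\beta^{\rm av}=\widehat\beta)\to1$.*

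*(ii) For every $Q\in\mathcal Q(P)$,*
$$\operatorname{Bias}(\widehat\beta^{\rm av},Q)^2\le\operatorname{Bias}(\widehat\beta,Q)^2-(1-\varepsilon)\Delta(P)^2.$$

*(iii) For every competitor $\check\beta$, there is a $Q\in\mathcal Q(P)$ with*
$$\operatorname{Bias}(\check\beta,Q)^2\ge\operatorname{Bias}(\widehat\beta,Q)^2-\Delta(P)^2.$$

*(iv) If a competitor satisfies $\operatorname{Bias}(\check\beta,Q)\le\operatorname{Bias}(\widehat\beta^{\rm av},Q)$ for all $Q\in\mathcal Q(P)$, then $\check\beta\overset p\to\beta^*$, so all these inequalities are equalities.*

Thus VSIV can be dominated at $P$ exactly when $\Delta(P)>0$, and in that case $\widehat\beta^{\rm av}$ has strictly smaller bias in every compatible model. The proofs of (iii) and (iv) use only the models $Q_S$, so both conclusions survive if the instrument is known to be randomized.

The selection consistency behind VSIV requires violations that are well separated from zero (SW, Remark 4.2). The following comparison needs no separation, first-stage, or moment condition.

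**Proposition 3.2.** *For an i.i.d. sample of any size, any $K$, any model $Q$, and any data-dependent $\widehat A\subseteq\mathscr E$,*
$$\mathbb P\big(\|\widehat\beta^{\rm av}-\widehat\beta^{\rm or}\|\le\|\widehat\beta-\widehat\beta^{\rm or}\|\big)\ge1-\alpha_n.$$

**Remark 3.1 (Choice of Estimator).** The criterion of SW assigns the target zero to invalid pairs. The averaging estimator is optimal for this criterion, and it shrinks the Wald ratios of pairs that cannot be valid together. The selection estimator reports unshrunk Wald ratios, which estimate LATEs when $V(Q)=S^*(P)$. Section 5 shows that no single estimator has both the consistency in Theorem 3.1(i) and the dominance in Theorem 3.2(ii).

### 3.4 Size of the Bias Reduction

**Theorem 3.3.** *Let $D$ be binary.*

*(i) Under Assumptions 3.1 and 3.2, for every competitor $\check\beta$ there is a $Q\in\mathcal Q(P)$ with*
$$\operatorname{Bias}(\check\beta,Q)\ge\operatorname{Bias}(\widehat\beta,Q)/\sqrt{K-1}.$$

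*(ii) For $\mathscr E=\mathscr Z$ and every $K\ge3$, there is a $P$ satisfying these assumptions such that, for every $Q\in\mathcal Q(P)$,*
$$0<\operatorname{Bias}(\widehat\beta^{\rm av},Q)\le\operatorname{Bias}(\widehat\beta,Q)/\sqrt{K-1}.$$

Strict improvement is not confined to special distributions.

**Corollary 3.1.** *Let $Y$ and $D$ be binary and $\mathscr E=\mathscr Z$. Draw the $P_z$ independently from the uniform distribution on the simplex. There is an absolute constant $c>0$ such that, with probability at least $1-(1-c)^{\lfloor K/3\rfloor}$, all first stages are nonzero and $\Delta(P)>0$.*

At such a $P$, VSIV is inconsistent under every compatible model.

## 4 Estimation of $\mathfrak F(P)$

Let $n_z$ be the number of observations with $Z_i=z$, and let $\widehat P_z$ be their empirical law. For laws on $\mathbb R\times\mathcal D$, define
$$\rho(R,R')=\max_{d\in\mathcal D}\ \sup_{y\in\mathbb R}\big|(R-R')((-\infty,y]\times\{d\})\big|.$$
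Omitting terms with $n_z=0$, set
$$T_n(S)=\inf_{(R_z)\in\mathcal R_S}\max_z\sqrt{n_z}\,\rho(\widehat P_z,R_z),\qquad \widehat{\mathfrak F}=\{S\subseteq\mathscr E:T_n(S)\le\tau_n\}.$$
Since $T_n(\varnothing)=0$ and $\mathcal R_S$ shrinks as $S$ grows, $\widehat{\mathfrak F}$ contains $\varnothing$ and is closed under taking subsets. The separation of $P$ from the restrictions it violates is
$$\delta(P)=\min_{S\subseteq\mathscr E,\ S\notin\mathfrak F(P)}\ \inf_{(R_z)\in\mathcal R_S}\ \max_z\rho(P_z,R_z),$$
with $\min\varnothing=\infty$.

The statistic can be computed exactly, even for continuous outcomes, using response types as in Balke and Pearl (1997). Let $\mathcal Y_n$ consist of the observed outcomes and one larger point. For each component $C$ of $S$, including isolated values, let $t$ range over the maps $C\to\mathcal D$ with $t(z)\le t(z')$ for all pairs $(z,z')\in S$ inside $C$. Introduce nonnegative variables satisfying
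$$\sum_tq_C(t)=1,\qquad \sum_{y\in\mathcal Y_n}q_C(t,d,y)=q_C(t),\qquad R_z(\{(y,d)\})=\sum_{t:\,t(z)=d}q_C(t,d,y)\quad(z\in C).\tag{4.1}$$

**Proposition 4.1.** *For every $P$ and every i.i.d. sample:*

*(i) $\delta(P)>0$.*

*(ii) There is an event of probability at least $1-\alpha_n$ on which $\mathfrak F(P)\subseteq\widehat{\mathfrak F}$, with equality if also $\delta(P)\min_z\sqrt{n_z}>2\tau_n$. In particular, (3.1) holds.*

*(iii) $T_n(S)$ is the value of the linear program that minimizes $u$ subject to (4.1) and*
$$\sqrt{n_z}\,\big|(\widehat P_z-R_z)((-\infty,y]\times\{d\})\big|\le u\quad\text{for all }z,\ d,\text{ and }y\in\mathcal Y_n.$$

**Remark 4.1 (Counting Invalid Pairs).** On the event in (ii), $V(Q)\in\widehat{\mathfrak F}$. Hence $|\widehat A|-\max_{S\in\widehat{\mathfrak F}}|S\cap\widehat A|$ is a finite-sample lower confidence bound for the number of invalid pairs that VSIV retains, in the spirit of Goeman and Solari (2011).

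## 5 Numerical Example

Let $Y$ and $D$ be binary, $\mathcal Z=\{1,2,3,4\}$, and $\mathscr E=\mathscr Z$. The table gives $P_z(\{(y,d)\})$.

| $z$ | $(1,1)$ | $(0,1)$ | $(1,0)$ | $(0,0)$ |
|---|---|---|---|---|
| 1 | 0.05 | 0.05 | 0.45 | 0.45 |
| 2 | 0.35 | 0.15 | 0.25 | 0.25 |
| 3 | 0.70 | 0.20 | 0.05 | 0.05 |
| 4 | 0.10 | 0.70 | 0.10 | 0.10 |

The pairs satisfying (2.1) are $(1,2)$, $(1,3)$, $(2,3)$, and $(1,4)$. Their Wald ratios are $1/4$, $5/16$, $3/8$, and $-3/7$. Value 4 conflicts with values 2 and 3, because $0.35+0.70>1$ and $0.70+0.70>1$. A feasible set containing $(1,4)$ therefore contains neither $(1,2)$ nor $(1,3)$. By Lemma 2.2 and the feasibility of disjoint unions, the maximal feasible sets are
$$S_1=\{(1,2),(1,3),(2,3)\},\qquad S_2=\{(1,4),(2,3)\}.$$

Under $Q_{S_1}$, VSIV reports a spurious negative effect for $(1,4)$. The selection estimator removes this pair and attains the oracle limit. All inequalities used here are strict, so the same conclusion holds near $P$.

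The squared bias of VSIV is $9/49\approx0.184$ under $Q_{S_1}$ and $41/256\approx0.160$ under $Q_{S_2}$. Moreover,
$$\Delta(P)^2=\min_{0\le\lambda\le1}\Big\{\tfrac{9}{49}\lambda^2+\tfrac{41}{256}(1-\lambda)^2\Big\}=\tfrac{369}{4313}\approx0.086.$$
For small $\varepsilon$, averaging therefore removes about half of the squared bias in both models. An estimator that is consistent under $Q_{S_1}$ has squared bias $9/49+41/256$ under $Q_{S_2}$, which exceeds that of VSIV. This proves the incompatibility stated in Remark 3.1.

## 6 Conclusion

Restrictions across pairs carry information that pairwise screening misses. Using them weakens the condition for oracle estimation and yields an estimator whose asymptotic bias cannot be uniformly reduced. The empirical application of SW retains two pairs with a common value, a configuration to which these restrictions apply; we have not reanalyzed their data.

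Two practical questions remain. The numbers of candidate sets and response types can be exponential in $K$, so direct computation suits instruments with few values. The distribution-free bound $\alpha_n$ may also be conservative, and a sharper calibration could increase power in small samples.

## References

Alon, N. (1986). Covering graphs by the minimum number of equivalence relations. *Combinatorica*, 6, 201–206.

Andrews, D. W. K. (1999). Consistent moment selection procedures for generalized method of moments estimation. *Econometrica*, 67, 543–564.

Angrist, J. D. and Imbens, G. W. (1995). Two-stage least squares estimation of average causal effects in models with variable treatment intensity. *JASA*, 90, 431–442.

Apfel, N., Farbmacher, H., Groh, R., Huber, M., and Langen, H. (2022). Detecting grouped local average treatment effects and selecting true instruments. arXiv:2207.04481.

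Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA*, 92, 1171–1176.

Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika*, 96, 559–575.

Deaner, B. (2026). On instrument selection under heterogeneity. arXiv:2612.14104.

Fejér, L. (1922). Über die Lage der Nullstellen von Polynomen, die aus Minimumforderungen gewisser Art entspringen. *Mathematische Annalen*, 85, 41–48.

Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. *Statistical Science*, 26, 584–597.

Guo, Z., Kang, H., Cai, T. T., and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *JRSS B*, 80, 793–815.

Hounyo, U. (2026). Inference after model refutation: Uniform post-relaxation inference for partially identified models. arXiv:2611.15552.

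Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica*, 62, 467–475.

Kaido, H. and Ponomarev, K. (2025). Testing exclusion and shape restrictions in potential outcomes models. arXiv:2512.20851.

Kédagni, D., Li, L., and Mourifié, I. (2020). Discordant relaxations of misspecified models. arXiv:2012.11679.

Kédagni, D. and Mourifié, I. (2020). Generalized instrumental inequalities: Testing the instrumental variable independence assumption. *Biometrika*, 107, 661–675.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica*, 83, 2043–2063.

Kwon, S. and Roth, J. (2024). Testing mechanisms. arXiv:2404.11739.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1269–1283.

Masten, M. A. and Poirier, A. (2021). Salvaging falsified instrumental variable models. *Econometrica*, 89, 1449–1469.

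Mourifié, I. and Wan, Y. (2017). Testing local average treatment effect assumptions. *Review of Economics and Statistics*, 99, 305–313.

Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *Proceedings of UAI*, 435–443.

Sun, Z. (2023). Instrument validity for heterogeneous causal effects. *Journal of Econometrics*, 237, 105523.

Sun, Z. and Wüthrich, K. (2022). Pairwise valid instruments. arXiv:2203.08050.

Vizing, V. G. (1964). On an estimate of the chromatic class of a $p$-graph. *Diskretnyi Analiz*, 3, 25–30.

## Appendix A: Proofs of Main Results

The proof of Proposition 4.1, given last, uses only Lemma 2.1 among the results above.

**Proof of Lemma 2.1.** Suppose all pairs in $S$ are valid under $Q\in\mathcal Q(P)$. For each $z$ that belongs to a pair in $S$, put $(Y(z),D(z))=(Y_{D_zz},D_z)$. This vector is independent of $Z$ and equals $(Y,D)$ on $\{Z=z\}$, so its law is $P_z$. For the other values, draw $(Y(z),D(z))$ independently from $P_z$. Monotonicity gives (2.2). Exclusion along paths gives $Y_{dz}=Y_{dz'}$ a.s. whenever $z\sim_Sz'$, which implies (2.3).

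Conversely, take a coupling of $(P_z)$ satisfying (2.2) and (2.3), and draw $Z$ independently of it with probabilities $\pi_z$. Put $D_z=D(z)$. Put $Y_{dz}=Y(z')$ if some $z'\sim_Sz$ has $D(z')=d$, and $Y_{dz}=0$ otherwise. By (2.3), this is a.s. well defined and $Y_{D_zz}=Y(z)$. Hence the model generates $P$. Since $Y_{dz}$ is constant in $z$ on each component, all pairs in $S$ are valid.

If $S\in\mathfrak M(P)$, call this model $Q_S$. Then $S\subseteq V(Q_S)\in\mathfrak F(P)$, and maximality gives $V(Q_S)=S$. ∎

**Proof of Lemma 2.2.** The relation (2.1) is transitive. We may therefore label $C=\{z_1,\dots,z_r\}$ so that $(z_i,z_j)$ satisfies it whenever $i<j$. Put $\mu_i=P_{z_i}(\cdot\times\{1\})$, $\nu_i=P_{z_i}(\cdot\times\{0\})$, and $p_i=\mu_i(\mathbb R)$. Set $\mu_0=\nu_{r+1}=0$, $p_0=0$, and $p_{r+1}=1$.

Draw $t\in\{0,\dots,r\}$ with probability $p_{t+1}-p_t$. Given $t<r$, draw $Y_1$ from $(\mu_{t+1}-\mu_t)/(p_{t+1}-p_t)$. Given $t>0$, draw $Y_0$ from $(\nu_t-\nu_{t+1})/(p_{t+1}-p_t)$. By (2.1), these are probability measures whenever $t$ has positive probability. Set unspecified outcomes to zero.

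Let $D(z_i)=1\{i>t\}$ and $Y(z_i)=Y_{D(z_i)}$. The sums over $t<i$ and $t\ge i$ telescope to $\mu_i$ and $\nu_i$, so the marginals are $P_{z_i}$. Condition (2.3) holds, and so does (2.2) for $i<j$. If a reversed pair $(z_j,z_i)$ also satisfies (2.1), then $p_i=p_j$, so $D(z_i)=D(z_j)$ a.s. Draw the variables for values outside $C$ independently and apply Lemma 2.1. ∎

**Proof of Proposition 2.1.** Let $F_1,\dots,F_m$ be the maximal members of $\mathfrak A$. Put $a=1/(m-1/2)$ and $\eta=a/(2L)$. For $1\le j\le m+L$, let $\nu_j$ be uniform on $\{1-j,1+j\}$. These laws have mean $1$ and disjoint supports. Define
$$\mu_\ell=a\sum_{j\le m:\ \ell\notin F_j}\nu_j+\eta\,\nu_{m+\ell}.$$
Each $\ell$ lies in some $F_j$, so $0<\mu_\ell(\mathbb R)\le a(m-1)+\eta\le1$. Let $P_{z_0}$ be the point mass at $(0,0)$. Let $P_{z_\ell}(\cdot\times\{1\})=\mu_\ell$, with the remaining mass at $(0,0)$, and let $Z$ be uniform.

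Each $(z_0,z_\ell)$ satisfies (2.1), and the numerator and denominator of its Wald ratio both equal $\mu_\ell(\mathbb R)$. Any pair with first entry $z_\ell$, $\ell\ge1$, violates (2.1) on the support of $\nu_{m+\ell}$. This proves (i).

For nonempty $I$, the pointwise maximum of the $\mu_\ell$ over $\ell\in I$ is
$$\mu_I=a\sum_{j\le m:\ I\not\subseteq F_j}\nu_j+\eta\sum_{\ell\in I}\nu_{m+\ell}.$$
Its mass is at most $a(m-1)+a/2=1$ if $I\in\mathfrak A$, and at least $am>1$ otherwise.

Suppose the set indexed by $I$ is feasible. By (2.3), the events $\{(Y(z_\ell),D(z_\ell))=(y,1)\text{ for some }\ell\in I\}$ are a.s. disjoint for distinct $y$. Each has probability at least $\mu_I(\{y\})$, so $\mu_I(\mathbb R)\le1$.

Conversely, if $\mu_I(\mathbb R)\le1$, draw $U$ from a finitely supported probability measure $\nu\ge\mu_I$. For $\ell\in I$, let $D(z_\ell)=1$ with conditional probability $\mu_\ell(\{U\})/\nu(\{U\})$, and put $Y(z_\ell)=UD(z_\ell)$. Put $(Y(z_0),D(z_0))=(0,0)$, and draw the variables for the other values independently. This coupling has marginals $(P_z)$ and satisfies (2.2) and (2.3). ∎

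**Proof of Theorem 3.1.** (i) By (3.1), $\mathbb P(\widehat S=S^*(P))\to1$. The claims follow from (3.2) with $S=V(Q)$.

(ii) Every member of $\mathfrak F(P)$ is contained in $A$. If $V(Q)=A$, then $A$ is feasible and is the unique largest member. Section 5 proves the second claim.

(iii) The set $S^*(P)$ is maximal and contained in $A$. Hence $Q^*=Q_{S^*(P)}$ satisfies the conditions in (i). Suppose $\check\beta$ is consistent wherever $\widehat\beta^{\rm sel}$ is, and is also consistent under some $Q\in\mathcal Q(P)$. The data have the same law under $Q$ and $Q^*$, so $\beta(Q)=\beta(Q^*)$. Therefore $\widehat\beta^{\rm sel}$ is consistent under $Q$ as well. ∎

**Proof of Proposition 3.1.** Let $V_{\mathcal G}$ be the pairs of $V(Q)$ inside $\mathcal G$. A pair in a member of $\mathfrak F(P)$ has a nonnegative first stage by (2.2), and hence a positive one because it lies in $A$. So at most one ordering of two given values occurs in members of $\mathfrak F(P)$. Inside $\mathcal G$, that ordering is the one in $V_{\mathcal G}$.

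Take $S\in\mathfrak F(P)$, and let $S_{\mathcal N}$ be its pairs inside $\mathcal N$. The set $S'=V_{\mathcal G}\cup S_{\mathcal N}$ is feasible, because its two parts involve disjoint values. If $S$ has no pair joining $\mathcal G$ to $\mathcal N$, then $S\subseteq S'$.

Otherwise, let $a\ge1$ be the largest number of values of $\mathcal G$ in a component of $S$ that meets $\mathcal N$. Then $S$ has at most $as$ pairs joining $\mathcal G$ to $\mathcal N$. By the conflict assumption, a component attaining $a$ omits more than $s$ values of $\mathcal G$. Hence $S$ omits more than $as$ pairs of $V_{\mathcal G}$, and $|S|<|S'|$.

Every largest member of $\mathfrak F(P)$ therefore has the form $V_{\mathcal G}\cup S_{\mathcal N}$. If all pairs of $A$ inside $\mathcal N$ are valid, this gives $S^*(P)\subseteq V(Q)$. Equality follows because $V(Q)$ is feasible. ∎

The next proofs use an elementary identity. If $\lambda_i\ge0$, $\sum_i\lambda_i=1$, and $\bar v=\sum_i\lambda_iv_i$, then for every $b$,
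$$\sum_i\lambda_i\|b-v_i\|^2=\|b-\bar v\|^2+\sum_i\lambda_i\|\bar v-v_i\|^2.\tag{A.1}$$

**Lemma A.1.** *Fix a nonempty family $\mathfrak M$. Let $\mathcal U=\{w:w\neq w_S\text{ for all }S\in\mathfrak M\}$, and let $\Delta_w$ be the distance from $w$ to $\operatorname{conv}\{w_S:S\in\mathfrak M\}$.*

*(i) $\Delta_w>0$ if and only if $w\in\mathcal U$. For every $w$, $\max_b\min_{S\in\mathfrak M}\Gamma_S(b,w)=\Delta_w^2$.*

*(ii) $\Psi_{\mathfrak M}$ is well defined and continuously differentiable on the open set $\mathcal U$, and $\Psi_{\mathfrak M}(w)$ is a convex combination of the $w_S$, $S\in\mathfrak M$.*

*(iii) If $w\in\mathcal U$ and $S'$ is contained in a member of $\mathfrak M$, then $\Gamma_{S'}(\Psi_{\mathfrak M}(w),w)\ge(1-\varepsilon)\Delta_w^2$.*

**Proof.** (i) Let $\bar w=\sum_S\lambda_Sw_S$ be the projection of $w$ onto the convex hull. If $w\notin\mathcal U$, then $\Delta_w=0$. If $w\in\mathcal U$, then $\langle w,w-\bar w\rangle=\sum_S\lambda_S\|w-w_S\|^2>0$, so $\Delta_w>0$.

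The projection satisfies $\langle w-\bar w,w_S-\bar w\rangle\le0$ for all $S\in\mathfrak M$. Hence
$$\Gamma_S(\bar w,w)=\|w-\bar w\|^2-2\langle w-\bar w,w_S-\bar w\rangle\ge\Delta_w^2.$$
For any $b$, (A.1) gives $\sum_S\lambda_S\Gamma_S(b,w)=\Delta_w^2-\|b-\bar w\|^2\le\Delta_w^2$. Together these prove the formula.

(ii) Write $F(b,w)$ for the objective in (3.3). For $w\in\mathcal U$, its domain in $b$ is a finite intersection of open balls. It contains $\bar w$ by (i), and $F$ tends to infinity at its boundary. Moreover,
$$\nabla_bF=2\gamma\sum_S\Gamma_S^{-\gamma-1}(b-w_S),$$
$$\nabla_b^2F=\sum_S\Big\{2\gamma\,\Gamma_S^{-\gamma-1}I+4\gamma(\gamma+1)\Gamma_S^{-\gamma-2}(b-w_S)(b-w_S)^T\Big\}.$$
The Hessian is positive definite. Thus $F$ has a unique minimizer, which is its only stationary point. Since $F$ is smooth in $(b,w)$ on an open set, the implicit function theorem gives continuous differentiability. The first-order condition shows that the minimizer averages the $w_S$ with weights proportional to $\Gamma_S^{-\gamma-1}$.

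(iii) Put $b=\Psi_{\mathfrak M}(w)$. For $S\in\mathfrak M$,
$$\Gamma_S(b,w)^{-\gamma}\le F(b,w)\le F(\bar w,w)\le m\Delta_w^{-2\gamma}.$$
Hence $\Gamma_S(b,w)\ge m^{-1/\gamma}\Delta_w^2\ge e^{-\varepsilon}\Delta_w^2\ge(1-\varepsilon)\Delta_w^2$. By (ii), $b_e=x_ew_e$ for some $x_e\in[0,1]$. Therefore
$$\Gamma_{S'}(b,w)=\|w\|^2-\|b\|^2-2\sum_{e\in S'}(1-x_e)w_e^2,$$
which does not decrease when elements are removed from $S'$. ∎

**Proof of Theorem 3.2.** Write $\mathfrak M=\mathfrak M(P)$. Every $S\in\mathfrak F(P)$ lies in $A$, so $\beta^0_S=W_S$ and $\Delta_{\beta^0}=\Delta(P)$. By (3.1) and Assumption 3.2, with probability tending to one, $\widehat{\mathfrak M}=\mathfrak M$ and $\widehat\beta=\widehat W_A$.

(i) Suppose $\Delta(P)=0$. By Lemma A.1(i), $W_{A\setminus S}=0$ for some $S\in\mathfrak M$. Then $\|\widehat W_{A\setminus S}\|=O_p(n^{-1/2})$ by (3.2). Since $\tau_n\to\infty$, we have $\widehat\beta^{\rm av}=\widehat\beta$ with probability tending to one. The claim holds with $\beta^*=\beta^0$ and $\Omega=\Sigma_A$.

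Suppose $\Delta(P)>0$. Then $\min_{S\in\mathfrak M}\|\widehat\beta-\widehat\beta_S\|$ has a positive probability limit, while $\tau_n/\sqrt n\to0$. Thus $\widehat\beta^{\rm av}=\Psi_{\mathfrak M}(\widehat W_A)$ with probability tending to one. Lemma A.1(ii), (3.2), and the delta method give the claim with $\beta^*=\Psi_{\mathfrak M}(\beta^0)$ and $\Omega=H\Sigma_AH^T$, where $H$ is the Jacobian of $\Psi_{\mathfrak M}$ at $\beta^0$.

(ii) We have
$$\operatorname{Bias}(\widehat\beta,Q)^2-\operatorname{Bias}(\widehat\beta^{\rm av},Q)^2=\Gamma_{V(Q)}(\beta^*,\beta^0).$$
This is zero if $\Delta(P)=0$. Otherwise Lemma A.1(iii) applies, because $V(Q)$ is contained in a member of $\mathfrak M$.

(iii) By Lemma A.1(i), $\min_{S\in\mathfrak M}\Gamma_S(\check\beta,\beta^0)\le\Delta(P)^2$ in every sample. The data have the same law under all the models $Q_S$, and
$$\Gamma_S(\check\beta,\beta^0)\overset p\to\operatorname{Bias}(\widehat\beta,Q_S)^2-\operatorname{Bias}(\check\beta,Q_S)^2.$$
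Since $\mathfrak M$ is finite, one of these limits is at most $\Delta(P)^2$.

(iv) In both cases of (i), $\beta^*=\sum_{S\in\mathfrak M}\lambda_SW_S$ for some convex weights. By (A.1),
$$\|\check\beta-\beta^*\|^2\overset p\to\sum_S\lambda_S\big\{\operatorname{Bias}(\check\beta,Q_S)^2-\operatorname{Bias}(\widehat\beta^{\rm av},Q_S)^2\big\}\le0.$$
Hence $\check\beta\overset p\to\beta^*$. ∎

**Proof of Proposition 3.2.** With probability at least $1-\alpha_n$, we have $V(Q)\in\widehat{\mathfrak F}$. On this event, $S'=V(Q)\cap\widehat A$ is contained in a member of $\widehat{\mathfrak M}$. Both $\widehat\beta$ and $\widehat\beta^{\rm av}$ vanish outside $\widehat A$, and $\widehat\beta^{\rm or}$ agrees with $\widehat\beta_{S'}$ on $\widehat A$. Thus
$$\|\widehat\beta-\widehat\beta^{\rm or}\|^2-\|\widehat\beta^{\rm av}-\widehat\beta^{\rm or}\|^2=\Gamma_{S'}(\widehat\beta^{\rm av},\widehat\beta).$$
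This is zero if $\widehat\beta^{\rm av}=\widehat\beta$, and it is positive otherwise by Lemma A.1(iii). ∎

**Proof of Theorem 3.3.** Put $L=K-1$.

(i) We first show that every graph on $K$ vertices has $L$ partitions of its vertices into cliques such that each edge lies inside a block of some partition. Such families are the equivalence coverings studied by Alon (1986). We use Vizing's (1964) theorem: the edges of a simple graph of maximum degree $h$ can be partitioned into at most $h+1$ matchings. A matching, completed by singletons, is a partition into cliques.

If the maximum degree is at most $K-2$, Vizing's theorem gives the claim. Otherwise, some vertex $u$ is adjacent to all the others, say $v_1,\dots,v_L$. The graph without $u$ has maximum degree at most $K-2$, so $L$ matchings, possibly empty, cover its edges. In the $i$th resulting partition, add $u$ to the block containing $v_i$. The blocks remain cliques, and every edge is now covered.

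Apply this to the graph that joins two values when they satisfy (2.1) in some order. By Lemma 2.2 and the feasibility of disjoint unions, there is a $Q_i\in\mathcal Q(P)$ under which all pairs of $\mathscr Z_0$ inside the blocks of the $i$th partition are valid. Let $x_e$ be the fraction of indices $i$ with $e\in V(Q_i)$. Then $x_e\ge1/L$ for $e\in A$, and $x_e=0$ otherwise. By (A.1), in every sample,
$$\frac1L\sum_{i=1}^L\|\check\beta-\beta(Q_i)\|^2\ \ge\ \sum_{e\in A}W_e^2x_e(1-x_e)\ \ge\ \frac1L\sum_{e\in A}W_e^2(1-x_e)\ =\ \frac1{L^2}\sum_{i=1}^L\operatorname{Bias}(\widehat\beta,Q_i)^2.$$
Taking probability limits, some $i$ satisfies $\operatorname{Bias}(\check\beta,Q_i)^2\ge\operatorname{Bias}(\widehat\beta,Q_i)^2/L$.

(ii) Take $P$ from Proposition 2.1, with $\mathfrak A$ consisting of the empty set and the singletons. The requirement $\mathbb P(\widehat A=A)\to1$ holds for the screen of SW by their Proposition 4.1. Since $L\ge2$, we have $\Delta(P)>0$. At $w=\beta^0$, program (3.3) is invariant under permutations of the $L$ pairs in $A$. Its solution is unique and lies in the convex hull of their unit vectors, so $\beta^*=\beta^0/L$.

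Every $V(Q)$ is empty or a singleton. If it is empty, the squared biases of $\widehat\beta$ and $\widehat\beta^{\rm av}$ are $L$ and $1/L$. If it is a singleton, they are $L-1$ and
$$(1-1/L)^2+(L-1)/L^2=(L-1)/L.$$
The claim holds in both cases. ∎

**Proof of Corollary 3.1.** All first stages are nonzero almost surely. Consider the laws for values 1, 3, and 4 in Section 5. For every triple of laws in some neighborhood of this triple, the first satisfies (2.1) with each of the other two, both Wald ratios are nonzero, and the last two conflict. Let $c>0$ be the probability of this neighborhood.

Among $\lfloor K/3\rfloor$ disjoint triples of values, at least one falls in the neighborhood with probability $1-(1-c)^{\lfloor K/3\rfloor}$. Every feasible set then omits a pair of $A$ with a nonzero Wald ratio. Lemma A.1(i) gives $\Delta(P)>0$. ∎

**Proof of Proposition 4.1.** (i) Suppose $(R^k_z)\in\mathcal R_S$ and $\max_z\rho(P_z,R^k_z)\to0$. Then $R^k_z\to P_z$ weakly for each $z$. The associated couplings are tight because their marginals are. By Prokhorov's theorem, a subsequence converges weakly to a coupling of $(P_z)$.

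Since $\mathcal D$ is finite, (2.2) and (2.3) define a closed subset of $(\mathbb R\times\mathcal D)^K$. By the portmanteau theorem, the limit gives this set probability one, so $S$ is feasible by Lemma 2.1. Hence each of the finitely many infeasible sets has a positive infimum in the definition of $\delta(P)$.

(ii) Massart (1990) proves that the empirical distribution function $\widehat F$ of $N$ i.i.d. real variables with distribution function $F$ satisfies
$$\mathbb P\big(\sqrt N\sup_x|\widehat F(x)-F(x)|>\tau\big)\le2e^{-2\tau^2}.$$
Condition on $Z_1,\dots,Z_n$. For each $z$ and $d$, apply this bound within cell $z$ to the variable that equals $\arctan Y$ if $D=d$ and equals $2$ otherwise. By a union bound, the event $\{\max_z\sqrt{n_z}\rho(\widehat P_z,P_z)\le\tau_n\}$ has probability at least $1-\alpha_n$.

On this event, the choice $R_z=P_z$ gives $T_n(S)\le\tau_n$ for every $S\in\mathfrak F(P)$. For infeasible $S\subseteq\mathscr E$, the triangle inequality gives
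$$T_n(S)\ge\delta(P)\min_z\sqrt{n_z}-\tau_n.$$
This proves the finite-sample claims. Since $\delta(P)>0$, $n_z/n\to\pi_z>0$ a.s., $\tau_n/\sqrt n\to0$, and $\alpha_n\to0$, (3.1) follows.

(iii) Let $h(y)$ be the smallest observed outcome that is at least $y$, or the extra point of $\mathcal Y_n$ if there is none. Replacing every $Y(z)$ by $h(Y(z))$ preserves (2.2) and (2.3). It leaves $R_z((-\infty,y]\times\{d\})$ unchanged at each observed $y$. At the extra point, the new discrepancy is $|(\widehat P_z-R_z)(\mathbb R\times\{d\})|\le\rho(\widehat P_z,R_z)$.

After the replacement, both laws are supported on $\mathcal Y_n\times\mathcal D$, so their $\rho$-distance is attained on $\mathcal Y_n$ and has not increased. We may therefore restrict the infimum defining $T_n(S)$ to members of $\mathcal R_S$ with this support.

These members are exactly those described by (4.1). Given a coupling and a component $C$, let $Y_d^C$ be the common value of $Y(z)$ over $z\in C$ with $D(z)=d$, or a fixed point of $\mathcal Y_n$ if there is no such $z$. Then
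$$q_C(t)=\mathbb P\big((D(z))_{z\in C}=t\big),\qquad q_C(t,d,y)=\mathbb P\big((D(z))_{z\in C}=t,\ Y^C_d=y\big)$$
satisfy (4.1). Conversely, given a solution of (4.1), proceed independently across components. Draw $t$ from $q_C$, and then draw each $Y^C_d$ from $q_C(t,d,\cdot)/q_C(t)$. The coupling $D(z)=t(z)$, $Y(z)=Y^C_{t(z)}$ has marginals $(R_z)$ and satisfies (2.2) and (2.3). ∎
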